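\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\X}[1]{X^{(#1)}}
\newcommand{\Sp}{\mathcal S^n_+}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Log-Det Heuristic with a Noncommuting Initial Guess}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The log-det heuristic is the matrix form of the iteratively reweighted $\ell_1$ method. When it is used to evaluate the proximity operator of the log-sum penalty, its limit is known if the initial guess commutes with the data, because the iteration then splits into scalar ones. This paper asks what changes when the initial guess is rotated. We find two kinds of eigenvalue counts that are monotone along the iteration. They show that no rotation yields a limit of larger rank than some commuting arrangement of the same eigenvalues. If the initial guess lies below an explicit threshold, then rotations and commuting arrangements yield exactly the same set of ranks. This leads to a necessary and sufficient condition for the heuristic to be accurate generically. The threshold is sharp: arbitrarily close to it, the limit can be zero although every commuting arrangement gives rank $n-1$. For all parameters in the nonconvex range, the heuristic can also fail when every commuting arrangement gives the exact solution.
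\end{abstract}

\section{Introduction}
On the cone $\Sp$ of real $n\times n$ positive semidefinite matrices, the log-sum penalty of the eigenvalues is $\log\det(I+X/\epsilon)$, where $\epsilon>0$. Evaluating its proximity operator with index $\lambda>0$ at $Z\in\Sp$ means solving
\begin{equation}\label{P}\tag{P}
\min\left\{\frac1{2\lambda}\|X-Z\|_F^2+\log\det\left(I+\frac X\epsilon\right):X\in\Sp\right\}.
\end{equation}
Prater-Bennette, Shen and Tripp \cite{PST} gave the solution explicitly. Their formula also covers the singular values of rectangular matrices, a case that reduces to \eqref{P} by the polar decomposition.

The log-det heuristic of Fazel, Hindi and Boyd \cite{FHB} replaces the penalty by its tangent at the current iterate and minimizes the result. For \eqref{P} it reads
\begin{equation}\label{iter}
\X{k+1}=\left(Z-\lambda(\X{k}+\epsilon I)^{-1}\right)_+,\qquad \X0\in\Sp,
\end{equation}
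where $M_+$ is obtained from $M$ by setting its negative eigenvalues to zero. For $n=1$ this is the reweighted $\ell_1$ method \cite{CWB}. Its limit was determined in \cite{PST} for every initial guess, together with the intervals of data on which the limit is wrong. These results settle \eqref{iter} whenever $\X0$ commutes with $Z$. However, a warm start, such as the solution for a previous data matrix, will rarely commute with $Z$. We therefore ask: \emph{can the eigenvectors of $\X0$ produce an outcome that no pairing of its eigenvalues with those of $Z$ produces?}

We answer this question for the rank of the limit, which generically determines the limit itself. Only the nonconvex case $\sqrt\lambda>\epsilon$ is at issue. Rotating $\X0$ never raises the rank above the largest value given by the $n!$ pairings. If $\X0\preceq(\sqrt\lambda-\epsilon)I$ or $Z\succeq(2\sqrt\lambda-\epsilon)I$, then rotations and pairings give the same set of ranks (Theorem~\ref{thm:ranks}). If both conditions are violated, by however little, a single small eigenvalue of $Z$ can destroy the entire rank (Theorem~\ref{thm:collapse}).

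The difficulty is the projection in \eqref{iter}. Without it, we would have a classical order-preserving Riccati iteration (see, e.g., \cite{AMT}). The map $M\mapsto M_+$ does not preserve the semidefinite order, so the usual comparison between trajectories is lost. We replace it by eigenvalue counts whose monotonicity survives the projection.

To our knowledge, the limit of \eqref{iter} has not been described for noncommuting matrices. The scalar limit for a start at the data appears in \cite{MA}, and the scalar analysis of \cite{PST} was carried over to the exponential penalty in \cite{LLL}. The matrix analysis in \cite{MS} starts from identity weights and treats each singular value separately. The schemes in \cite{Dong,WWY} attach weights to the ordered singular values and do not use the singular vectors of the iterate in the weights. For such a scheme, \cite{WWY} proves that the rank is eventually constant, whereas our concern is which rank is selected.

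Section~\ref{sec:limit} establishes the monotone counts, and Section~\ref{sec:ranks} derives the possible ranks from them. Section~\ref{sec:accuracy} decides when the heuristic solves \eqref{P}. The two failures caused by noncommutativity are constructed in Section~\ref{sec:collapse}, and Section~\ref{sec:conclusions} concludes.

\section{The Limit of Iteration~\eqref{iter}}\label{sec:limit}
Subsection~\ref{sub:basic} proves convergence and recalls the scalar theory. Subsection~\ref{sub:counts} bounds the rank of the limit in terms of $\X0$.

\subsection{Basic Properties}\label{sub:basic}
Scalar functions act on symmetric matrices through their eigenvalues. Put
\[
w(x):=\frac{\lambda}{x+\epsilon},\qquad h(x):=x+w(x),\qquad T(X):=(Z-w(X))_+,
\]
so that $\X{k+1}=T(\X k)$. Convergence follows from a standard argument.

\begin{lemma}\label{lem:conv}
The sequence $\{\X k\}$ converges to a fixed point $X^\infty$ of $T$. Every fixed point $X$ commutes with $Z$, and in a common eigenbasis their eigenvalues satisfy
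\begin{equation}\label{fixed}
x_i>0\ \text{ and }\ z_i=h(x_i),\qquad\text{or}\qquad x_i=0\ \text{ and }\ z_i\le\lambda/\epsilon .
\end{equation}
\end{lemma}
\begin{proof}
Let $F$ be $\lambda$ times the objective of \eqref{P}, extended by $+\infty$ outside $\Sp$. The penalty is concave and each subproblem is strongly convex, so
\[
F(\X{k+1})+\tfrac12\|\X{k+1}-\X k\|_F^2\le F(\X k).
\]
Optimality in the subproblem gives $w(\X{k+1})-w(\X k)\in\partial F(\X{k+1})$, and this subgradient has norm at most $\lambda\epsilon^{-2}\|\X{k+1}-\X k\|_F$. The function $F$ is coercive and continuous on its closed domain. It is definable in the real exponential field, so it has the Kurdyka--\L ojasiewicz property \cite{BDLS}. For such a function, a sequence satisfying these two estimates converges \cite[Theorem 2.9]{ABS}. The limit is fixed because $T$ is continuous.

If $X=T(X)$, then $M=Z-w(X)$ commutes with $M_+=X$. Hence so does $Z$, and \eqref{fixed} is the equation $x_i=(z_i-w(x_i))_+$.
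\end{proof}

If $\sqrt\lambda\le\epsilon$, then $h$ is strictly increasing on $[0,\infty)$. The fixed point is then unique and solves \eqref{P}. \emph{From now on we assume that $\sqrt\lambda>\epsilon$ and that $\lambda/\epsilon$ is not an eigenvalue of $Z$.} Set
\[
x_c:=\sqrt\lambda-\epsilon,\qquad z_c:=h(x_c)=2\sqrt\lambda-\epsilon,\qquad \tau(x):=h(\min\{x,x_c\}).
\]
The function $h$ decreases on $(-\epsilon,x_c]$ and increases on $[x_c,\infty)$, and $h(0)=\lambda/\epsilon$. For $z\ge z_c$, let $r_1(z)\le x_c\le r_2(z)$ be the solutions of $h(x)=z$ in $(-\epsilon,\infty)$. We use two results from \cite{PST}.

\begin{enumerate}
\item[(F1)] There is $z_*\in(z_c,\lambda/\epsilon)$ such that, for $n=1$, the solution of \eqref{P} is $0$ if $z<z_*$ and $r_2(z)$ if $z>z_*$. Both are solutions if $z=z_*$. For general $n$, this rule is applied to the eigenvalues of $Z$ \cite[Proposition 2 and Theorem 4]{PST}.
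\item[(F2)] For $n=1$, the limit of \eqref{iter} is nonzero if and only if $z\ge\tau(x^{(0)})$. It equals $r_2(z)$ if $z>\tau(x^{(0)})$ \cite[Lemmas 8--12]{PST}.
\end{enumerate}

For a symmetric matrix $A$, let $\nu(A)$ be the number of its nonnegative eigenvalues. This is the largest dimension of a subspace on which $A$ is positive semidefinite, and the smallest codimension of one on which $A$ is negative definite. Thus $A\preceq B$ implies $\nu(A)\le\nu(B)$. Moreover, $\nu$ is upper semicontinuous: $\nu(A')\le\nu(A)$ for $A'$ near $A$. Simultaneous diagonalization by congruence shows that
\begin{equation}\label{inverse}
\nu(B-A)=\nu(A^{-1}-B^{-1})\qquad\text{for }A,B\succ0 .
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $\kappa>0$ and $A\succ0$. If $B$ and $D$ are commuting symmetric matrices with $BD\preceq\kappa I$, then $\nu(B-A)\le\nu(\kappa A^{-1}-D)$.
\end{lemma}
\begin{proof}
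Work in a common eigenbasis of $B$ and $D$, with eigenvalues $b_i$ and $d_i$. Replace each $b_i\le0$ by a positive number whose product with $d_i$ is at most $\kappa$. The resulting matrix $\tilde B\succ0$ satisfies $B\preceq\tilde B$ and $D\preceq\kappa\tilde B^{-1}$. By \eqref{inverse},
\[
\nu(B-A)\le\nu(\tilde B-A)=\nu(\kappa A^{-1}-\kappa\tilde B^{-1})\le\nu(\kappa A^{-1}-D).\qedhere
\]
\end{proof}

\subsection{Two Monotone Eigenvalue Counts}\label{sub:counts}
We apply Lemma~\ref{lem:transfer} with $A$ a function of $X$, and with $B$ and $D$ functions of $M=Z-w(X)$. Its hypothesis then becomes a scalar inequality, whatever the relative position of $X$ and $Z$.

\begin{proposition}\label{prop:lower}
For every $X\in\Sp$, we have $\nu\big(Z-h(T(X))\big)\ge\nu\big(Z-h(X)\big)$.
\end{proposition}
\begin{proof}
Take $\kappa=\lambda$, $A=X+\epsilon I$, $B=M+\epsilon I$ and $D=h(M_+)-M$. Then $B-A=Z-h(X)$ and $\kappa A^{-1}-D=Z-h(T(X))$. At an eigenvalue $m\ge0$ of $M$, the eigenvalue of $BD$ is $\lambda$. At $m<0$ it is
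\[
(m+\epsilon)(\lambda/\epsilon-m)=\lambda+m(\lambda/\epsilon-\epsilon-m)<\lambda .\qedhere
\]
\end{proof}

A count that moves in the opposite direction requires other functions. For $0<\rho\le x_c$ and $x\ge0$, put $\theta=\rho/x_c$ and
\begin{equation}\label{hrho}
h_\rho(x):=h(x)-\frac{(x-\rho)^2}{x+\theta\epsilon}
=w(x)+\theta z_c-\frac{\theta^2\lambda}{x+\theta\epsilon}.
\end{equation}
With $h_0:=w$, the value $h_\rho(x)$ is continuous in $\rho\in[0,x_c]$. The first expression shows that $h_\rho\le h$, with equality only at $x=\rho$. The second gives
\[
h_\rho'(x)=-\frac{\lambda}{(x+\epsilon)^2}+\frac{\lambda}{(x/\theta+\epsilon)^2}\le0,
\]
so $h_\rho$ is nonincreasing. Note also that $h_{x_c}\equiv z_c$.

\begin{proposition}\label{prop:upper}
For every $X\in\Sp$ and $0<\rho<x_c$, we have $\nu\big(Z-h_\rho(T(X))\big)\le\nu\big(Z-h_\rho(X)\big)$.
\end{proposition}
\begin{proof}
Let $\Omega=\lambda/((1-\theta)\epsilon)$ and
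\[
a(x)=\Omega-w(x)=\Omega\,\frac{x+\theta\epsilon}{x+\epsilon},\qquad
\kappa=a(0)^2=\theta^2\Omega^2,\qquad c=\theta z_c+\theta^2\Omega .
\]
Then $a(x)\ge\sqrt\kappa$ for $x\ge0$. Since $\kappa/a(x)=\theta^2\Omega+\theta^2\lambda/(x+\theta\epsilon)$, equation \eqref{hrho} becomes
\begin{equation}\label{hrho2}
h_\rho=w+c-\kappa/a=\Omega+c-a-\kappa/a .
\end{equation}
Take $A=a(X)$, $B=\Omega I+M-h_\rho(M_+)$ and $D=cI-M$. Then
\[
B-A=Z-h_\rho(T(X)),\qquad \kappa A^{-1}-D=Z-h_\rho(X).
\]
Let $b$ and $d$ be the eigenvalues of $B$ and $D$ at an eigenvalue $m$ of $M$. By \eqref{hrho2},
\[
b+d=a(m_+)+\kappa/a(m_+).
\]
If $m\le0$, then $b+d=2\sqrt\kappa$, so $bd\le\kappa$. If $m>0$, put $\delta=h(m)-h_\rho(m)\ge0$. Then $b=a(m)+\delta$ and $d=\kappa/a(m)-\delta$, so
\[
bd=\kappa-\delta\big(a(m)-\kappa/a(m)\big)-\delta^2\le\kappa .
\]
Lemma~\ref{lem:transfer} now gives the result.
\end{proof}

We remark that Proposition~\ref{prop:upper} extends to any convex, nonincreasing, differentiable weight $w$ on $[0,\infty)$ and any $\rho>0$ with $w'(\rho)<-1$. Choose $\Omega>w(0)$ so that $a=\Omega-w$ satisfies $a(\rho)^2=|w'(\rho)|a(0)^2$. Define $h_\rho$ by \eqref{hrho2}, with $\kappa=a(0)^2$ and $c=\rho+\kappa/a(\rho)$. Then $h-h_\rho$ is convex and has a double zero at $\rho$, so it is nonnegative and the same proof applies. This includes the exponential and the smoothed Schatten-$p$ penalties.

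\begin{theorem}\label{thm:bounds}
For every initial guess $\X0\in\Sp$,
\begin{equation}\label{bounds}
\nu\big(Z-h(\X0)\big)\ \le\ \rank X^\infty\ \le\ \min_{0\le\rho\le x_c}\nu\big(Z-h_\rho(\X0)\big).
\end{equation}
If $Z\succeq z_cI$, then also $\nu\big(\X0-r_1(Z)\big)\le\rank X^\infty$.
\end{theorem}
\begin{proof}
By \eqref{fixed}, the matrix $Z-h(X^\infty)$ is negative definite on $\ker X^\infty$. Hence $\nu(Z-h(\X k))\le\rank X^\infty$ for large $k$, and Proposition~\ref{prop:lower} gives the lower bound.

Suppose that $\rho\in(0,x_c)$ is not an eigenvalue of $X^\infty$. By \eqref{fixed} and \eqref{hrho}, the matrix $Z-h_\rho(X^\infty)$ is positive definite on the range of $X^\infty$. Hence $\rank X^\infty\le\nu(Z-h_\rho(\X k))$ for large $k$. Proposition~\ref{prop:upper} gives the upper bound for this $\rho$. Such $\rho$ are dense in $[0,x_c]$, and upper semicontinuity covers the others.

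For the last claim, put $R=r_1(Z)$, so that $Z=R+w(R)$. Then $T(X)-R\succeq w(R)-w(X)$, and \eqref{inverse} shows that $\nu(\X k-R)$ is nondecreasing. Since $r_1(z)>0$ for $z<\lambda/\epsilon$, the matrix $X^\infty-R$ is negative definite on $\ker X^\infty$. We conclude as for the lower bound.
\end{proof}

Any iterate may take the place of $\X0$ in \eqref{bounds}, so the bounds can also be evaluated while the algorithm runs.

\section{The Commuting Arrangements Determine the Possible Ranks}\label{sec:ranks}
Let $z_1\ge\dots\ge z_n$ be the eigenvalues of $Z$, and fix $x\in[0,\infty)^n$. We study the set
\[
\mathcal R(Z,x):=\{\rank X^\infty:\X0=U\Diag(x)U^\top,\ U^\top U=I\}.
\]
A \emph{commuting arrangement} places $x_{\sigma(i)}$ on the $i$th eigenvector of $Z$, for some permutation $\sigma$. By (F2), its limit has rank
\[
N(\sigma):=\#\{i:z_i\ge\tau(x_{\sigma(i)})\}.
\]
Let $N_-$ and $N_+$ be the smallest and largest values of $N(\sigma)$.

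\begin{lemma}\label{lem:matching}
Every integer from $N_-$ to $N_+$ is a value of $N(\sigma)$, and
\begin{align}
N_+&=\min_{t\in\mathbb R}\big(\#\{i:z_i\ge t\}+\#\{j:\tau(x_j)<t\}\big),\label{Nplus}\\
N_-&=\max_{t\in\mathbb R}\big(\#\{i:z_i\ge t\}-\#\{j:\tau(x_j)>t\}\big).\label{Nminus}
\end{align}
\end{lemma}
\begin{proof}
If two indices are both counted in $N(\sigma)$, then the one with the larger $z_i$ is still counted after their partners are exchanged. So a transposition changes $N(\sigma)$ by at most one, which proves the first claim.

The number $N_+$ is the size of a maximum matching in the bipartite graph that joins $i$ to $j$ when $z_i\ge\tau(x_j)$. A set of vertices covers all edges exactly when some $t$ satisfies $z_i<t$ for all uncovered $i$ and $t\le\tau(x_j)$ for all uncovered $j$. K\H onig's theorem gives \eqref{Nplus}. The same argument for the edges $z_i<\tau(x_j)$, whose maximum matching has size $n-N_-$, gives \eqref{Nminus}.
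\end{proof}

Our main result combines Theorem~\ref{thm:bounds} with the dimension count used to prove Weyl's inequalities \cite[Chapter III]{Bhatia}.

\begin{theorem}\label{thm:ranks}
The following statements hold.
\begin{enumerate}[(i)]
\item For all $Z$ and $x$, we have $\max\mathcal R(Z,x)=N_+$.
\item If $\max_jx_j\le x_c$, or if $Z\succeq z_cI$, then $\mathcal R(Z,x)=\{N_-,N_-+1,\dots,N_+\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:matching}, the integers from $N_-$ to $N_+$ belong to $\mathcal R(Z,x)$. It remains to bound $\rank X^\infty$ for an arbitrary $U$.

(i) Let $t$ attain the minimum in \eqref{Nplus}. If $t>\lambda/\epsilon$, then $N_+\ge n$ and there is nothing to prove. Otherwise, take $\rho=x_c$ if $t\le z_c$, and $\rho=r_1(t)$ if $t>z_c$. In either case,
\[
\tau(x_j)\ge t\quad\Longrightarrow\quad h_\rho(x_j)\ge t .
\]
Indeed, $h_\rho\equiv z_c$ in the first case. In the second, $\tau(x_j)\ge t$ forces $x_j\le\rho$, whence $h_\rho(x_j)\ge h_\rho(\rho)=t$.

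Intersect the span of the eigenvectors of $Z$ having $z_i<t$ with the span of the eigenvectors of $\X0$ having $\tau(x_j)\ge t$. The intersection has codimension at most $N_+$, and $Z-h_\rho(\X0)$ is negative definite on it. By \eqref{bounds}, $\rank X^\infty\le N_+$.

(ii) Let $t$ attain the maximum in \eqref{Nminus}. We may assume $t\ge z_c$, since otherwise $N_-=0$. Intersect the span of the eigenvectors of $Z$ having $z_i\ge t$ with the span of the eigenvectors of $\X0$ having $\tau(x_j)\le t$. The intersection $V$ has dimension at least $N_-$.

If $\max_jx_j\le x_c$, then $h(\X0)=\tau(\X0)$, so $Z-h(\X0)$ is positive semidefinite on $V$. If $Z\succeq z_cI$, then the eigenvalues involved satisfy $x_j\ge r_1(t)\ge r_1(z_i)$, so $\X0-r_1(Z)$ is positive semidefinite on $V$. In both cases Theorem~\ref{thm:bounds} gives $\rank X^\infty\ge N_-$.
\end{proof}

\section{When the Heuristic Solves Problem~\eqref{P}}\label{sec:accuracy}
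We next pass from the rank of the limit to the limit itself. Call a fixed point a \emph{truncation} if it equals $\sum_{i\le N}r_2(z_i)u_iu_i^\top$, where $u_1,\dots,u_N$ are orthonormal eigenvectors for the $N$ largest eigenvalues of $Z$. We show that other limits are exceptional, by the stable manifold argument of \cite{LSJR}. That argument needs a supplement here, because $T$ can send open sets into the boundary of $\Sp$.

Let $\mathcal M_r$ be the connected analytic manifold of matrices of rank $r$ in $\Sp$. Call a set \emph{negligible} if it omits $0$ and meets each $\mathcal M_r$, $r\ge1$, in a null set of $\mathcal M_r$. Put $G=(\lambda/\epsilon)I-Z$ and
\[
\mathcal A:=\{X\in\Sp:v^\top Gv\ge0\text{ for all }v\in\ker X\}.
\]

\begin{lemma}\label{lem:null}
We have $T(\Sp)\subset\mathcal A$. If $\mathcal N$ is negligible, then so is $\mathcal A\cap T^{-1}(\mathcal N)$.
\end{lemma}
\begin{proof}
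Write $M=Z-w(X)\succeq-G$. For $v\in\ker T(X)$ we have $0\ge v^\top Mv\ge-v^\top Gv$, which proves the first claim.

The function $\det M$ is analytic on $\mathcal M_r$ and tends to $\det(-G)\ne0$ as $X\to0$. Hence its zero set is negligible. Let $X\in\mathcal A\cap\mathcal M_r$ with $\det M\ne0$. Near $X$, the map $T$ sends $\mathcal M_r$ smoothly into some $\mathcal M_{r'}$. It suffices to show that it is a submersion at $X$.

The tangent space $\mathcal T$ of $\mathcal M_r$ at $X$ consists of the symmetric matrices whose quadratic form vanishes on $\ker X$. The derivative of $X\mapsto M$ is $H\mapsto\lambda(X+\epsilon I)^{-1}H(X+\epsilon I)^{-1}$, which maps $\mathcal T$ onto itself. In an eigenbasis of $M$, the derivative of $M\mapsto M_+$ multiplies each entry by the corresponding divided difference of $m\mapsto m_+$ \cite[Chapter V]{Bhatia}. Its range is therefore the tangent space of $\mathcal M_{r'}$. Its kernel consists of the matrices $QHQ$, where $Q$ projects onto the negative spectral subspace of $M$.

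For $0\ne v\in\ker X$ we have $v^\top Mv=-v^\top Gv\le0$, so $Qv\ne0$. Consequently, every quadratic form on $\ker X$ is the restriction of some $QHQ$. Thus $\mathcal T$ and the above kernel together span all symmetric matrices, as required.
\end{proof}

\begin{proposition}\label{prop:generic}
For Lebesgue almost every $\X0\in\Sp$, the limit $X^\infty$ is a truncation.
\end{proposition}
\begin{proof}
Let $X\in\mathcal M_r$ be a fixed point, with eigenvalues as in \eqref{fixed}. The matrix $Z-w(X)$ is nonsingular, so $T$ maps a neighborhood of $X$ in $\Sp$ smoothly into $\mathcal M_r$. By the formulas in the preceding proof, the derivative of $T$ on the tangent space of $\mathcal M_r$ has the eigenvalues
\[
\frac{\lambda}{(x_i+\epsilon)(x_j+\epsilon)}\quad(x_i,x_j>0),\qquad
\frac{w(0)-w(x_i)}{w(0)-w(x_i)+z_i-z_j}\quad(x_i>0=x_j).
\]
They are positive, so $T$ is a local diffeomorphism of $\mathcal M_r$. If none exceeds $1$, then every positive $x_i$ is at least $x_c$, and $z_i\ge z_j$ whenever $x_i>0=x_j$. In that case $X$ is a truncation.

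If some eigenvalue exceeds $1$, the center-stable manifold theorem \cite[Theorem III.7]{Shub} applies. It gives an open neighborhood of $X$ in $\mathcal M_r$ such that the points whose forward orbits remain in it lie in a $C^1$ disc of lower dimension. Countably many of these neighborhoods cover all fixed points other than truncations. The union $\mathcal N_0$ of their discs is negligible, and every orbit converging to such a fixed point enters $\mathcal N_0$.

By Lemma~\ref{lem:null}, the sets $\mathcal N_{k+1}=\mathcal A\cap T^{-1}(\mathcal N_k)$ are negligible. An orbit with $\X0\succ0$ lies in $\mathcal A$, so it enters $\mathcal N_0$ only if $\X0\in\bigcup_k\mathcal N_k$.
\end{proof}

Suppose that $z_*$ is not an eigenvalue of $Z$, and let $N_*=\#\{i:z_i>z_*\}$. By (F1), problem \eqref{P} has a unique solution $X^\star$, which is the only truncation of rank $N_*$.

\begin{theorem}\label{thm:accuracy}
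For almost every $x\in[0,x_c]^n$, the following are equivalent.
\begin{enumerate}[(i)]
\item The initial guess $U\Diag(x)U^\top$ gives $X^\infty=X^\star$ for almost every orthogonal $U$.
\item $N_-=N_+=N_*$.
\end{enumerate}
If $Z\succeq z_cI$, the same holds for almost every $x\in[0,\infty)^n$.
\end{theorem}
\begin{proof}
The map $(U,x)\mapsto U\Diag(x)U^\top$ is a submersion where the $x_j$ are distinct. By Proposition~\ref{prop:generic} and Fubini's theorem, for almost every $x$ the limit is a truncation for almost every $U$. Fix such an $x$ with $z_i\ne\tau(x_j)$ for all $i,j$. Then (ii) implies (i) by Theorem~\ref{thm:ranks}.

For the converse, it suffices to show that the rank of the limit equals $N(\sigma)$ on a neighborhood of the commuting arrangement given by $\sigma$. At that arrangement, $Z-h(\X0)$ is nonsingular and has $N(\sigma)$ positive eigenvalues. (When $Z\succeq z_cI$, use $\X0-r_1(Z)$ instead.) The same is true of $Z-h_0(\X k)$ for a fixed large $k$. Both properties persist for nearby initial guesses. Now apply the lower bounds of Theorem~\ref{thm:bounds} at $\X0$ and the upper bound at $\X k$.
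\end{proof}

A rotation can thus repair a scalar failure. Let $n=2$ and $z_c<z_2<z_*<z_1<\lambda/\epsilon$, and take $x_2<r_1(z_1)$ and $r_1(z_2)<x_1<x_c$. One commuting arrangement retains the wrong eigenvalue. Nevertheless $N_-=N_+=N_*=1$, so almost every initial guess with such eigenvalues gives $X^\star$.

We also obtain matrix counterparts of the failure intervals and of the special initial value in \cite[Theorem 3]{PST}.

\begin{corollary}\label{cor:intervals}
The following statements hold.
\begin{enumerate}[(i)]
\item Let $0\le a<b\le x_c$. Suppose that $Z$ has no eigenvalue in the smallest closed interval containing $h(a)$, $h(b)$ and $z_*$. Then $\rank X^\infty=N_*$ whenever $aI\preceq\X0\preceq bI$, and $X^\infty=X^\star$ for almost every such $\X0$.
\item The matrix $r_1(z_*)I$ is the only initial guess from which \eqref{iter} solves \eqref{P} for almost every $Z\in\Sp$.
\end{enumerate}
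\end{corollary}
\begin{proof}
(i) Here $N(\sigma)=N_*$ for every $\sigma$. Apply Theorem~\ref{thm:ranks} and Proposition~\ref{prop:generic}.

(ii) This initial guess commutes with every $Z$, so it succeeds by (F1) and (F2). Any other one has an eigenvalue $x_j$ with $\tau(x_j)\ne z_*$. Consider the open set of $Z$ whose eigenvalues lie strictly between these two numbers. Such $Z$ satisfy $Z\succeq z_cI$. If $\tau(x_j)<z_*$, then $N_-\ge1$ and $N_*=0$. If $\tau(x_j)>z_*$, then $N_+\le n-1$ and $N_*=n$. By Theorem~\ref{thm:ranks}, the limit has the wrong rank.
\end{proof}

\section{The Rank May Collapse for Large Initial Guesses}\label{sec:collapse}
We now show that the hypothesis of Theorem~\ref{thm:ranks}(ii) is sharp, and that the loss of rank can turn a correct answer into a wrong one. In the proofs we divide $X$, $Z$ and $\epsilon$ by $\sqrt\lambda$, so that $\lambda=1$ and $0<\epsilon<1$. In terms of the weights $W_k=w(\X k)$, the iteration is
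\begin{equation}\label{weights}
Y_{k+1}=Z+\epsilon I-W_k,\qquad W_{k+1}=\phi(Y_{k+1}),\qquad \phi(y):=1/\max\{y,\epsilon\},
\end{equation}
and $\X{k+1}=(Y_{k+1}-\epsilon I)_+$.

\subsection{One Small Eigenvalue Can Remove the Whole Rank}
Fix $n\ge2$. Let $q=n^{-1/2}(1,\dots,1)^\top$, $\Lambda=n^{-1}\Diag(1,\dots,n)$ and $\gamma=\epsilon+1/\epsilon-2>0$. For $0<\omega\le\min\{1/2,\gamma\}$, consider
\begin{equation}\label{example}
Z+\epsilon I=2I-\omega^2qq^\top,\qquad W_0=I-\omega\Lambda .
\end{equation}
Let $P_k$ project onto the range of $\X k$, and let $Q_k=I-P_k$. We will see that a nonzero range always overlaps $q$, and that any overlap forces the loss of one more dimension.

Two estimates are needed. First, define $\ell_0=1-\omega$ and $\ell_{k+1}=1/(2-\ell_k)$. Then $1-\omega\le\ell_k<1$, and induction in \eqref{weights} gives
\begin{equation}\label{range}
W_k\succeq\ell_kI,\qquad (2-1/\epsilon-\omega^2)I\preceq Y_{k+1}\preceq(1+\omega)I .
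\end{equation}
Second, we have
\[
\big(Y_{k+1}-(2-1/\epsilon)I\big)Q_k=-\omega^2qq^\top Q_k,
\]
and the matrix in parentheses is at least $\gamma I$ on the range of $P_{k+1}$. Hence $\|P_{k+1}Q_k\|\le\omega^2/\gamma<1$ in the operator norm. In particular, the rank never increases. For projections of equal rank, $\|P_{k+1}-P_k\|=\|P_{k+1}Q_k\|$. Therefore
\begin{equation}\label{slow}
\|P_{k+1}-P_k\|\le\omega^2/\gamma\qquad\text{if }\rank\X{k+1}=\rank\X k .
\end{equation}

\begin{lemma}\label{lem:overlap}
For every $L\ge0$ there is $\eta(L)>0$, independent of $\omega$, such that $\|P_Kq\|\ge\eta(L)$ whenever $K\le L/\omega$ and $\X K\ne0$.
\end{lemma}
\begin{proof}
Choose a unit vector $v$ with $W_Kv=s_Kv$ and $s_K<1/\epsilon$. For $k<K$, define $s_k=2-1/s_{k+1}$. By \eqref{range} and backward induction, $\ell_k\le s_k\le s_{k+1}$. Put $d_k=1/\epsilon-s_k$. For $k<K$ we then have $0<d_{k+1}\le d_k\le1/\epsilon$ and $d_k\ge\gamma$. By \eqref{weights},
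\begin{equation}\label{backward}
W_k-s_kI=s_{k+1}^{-1}I-Y_{k+1}-\omega^2qq^\top .
\end{equation}
We claim that every eigenvalue $y$ of $Y_{k+1}$ satisfies
\[
|s_{k+1}^{-1}-y|\le(1+4\omega)\frac{d_k}{d_{k+1}}\,|\phi(y)-s_{k+1}| .
\]
If $y\ge\epsilon$, the left side equals $(y/s_{k+1})|\phi(y)-s_{k+1}|$, and $y/s_{k+1}\le(1+\omega)/(1-\omega)\le1+4\omega$. If $y<\epsilon$, then $\phi(y)-s_{k+1}=d_{k+1}$, while \eqref{range} gives $0<s_{k+1}^{-1}-y\le d_k+\omega^2\le(1+\omega)d_k$. This proves the claim.

Let $p_k=\|(W_k-s_kI)v\|$. The claim and \eqref{backward} give
\[
\frac{p_k}{d_k}\le(1+4\omega)\frac{p_{k+1}}{d_{k+1}}+\frac{\omega^2}{\gamma}|q^\top v| .
\]
Since $p_K=0$, we obtain $p_0\le\omega C|q^\top v|$ with $C=Le^{4L}/(\epsilon\gamma)$. On the other hand, $p_0=\omega\|(\Lambda-\mu I)v\|$ for some real $\mu$. No eigenvector of $\Lambda$ is orthogonal to $q$. By compactness, there is $c_n>0$ such that $\|(\Lambda-\mu I)v\|+|q^\top v|\ge c_n$ for all unit vectors $v$ and all real $\mu$. Hence $\|P_Kq\|\ge|q^\top v|\ge c_n/(1+C)$.
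\end{proof}

\begin{lemma}\label{lem:drop}
For $\eta>0$, put $J(\eta)=4(n+1)/\eta^2+n/\epsilon+3$. If $\omega J(\eta)\le\gamma\eta/2$ and $\|P_Kq\|\ge\eta$, then the rank decreases within $J(\eta)/\omega$ steps after step $K$.
\end{lemma}
\begin{proof}
Suppose that the rank is constant during these steps. By \eqref{slow}, $\|P_kq\|\ge\eta/2$ throughout. Let $t_k=\tr\big(P_k(W_k-I)\big)$, which is at least $-n\omega$ by \eqref{range}. As the rank is constant, $t_{k+1}-t_k=\tr(W_{k+1}-W_k)$. Also $\tr\big(Q_{k+1}(W_{k+1}-W_k)\big)\ge0$, because $W_k\preceq I/\epsilon$. Thus
\begin{align*}
t_{k+1}-t_k&\ge\tr\big(P_{k+1}(W_{k+1}+Y_{k+1}-2I)\big)+\omega^2\|P_{k+1}q\|^2\\
&\ge\sum_s\frac{(s-1)^2}{s}+\frac{\omega^2\eta^2}4
\ \ge\ \frac\epsilon n\,t_{k+1}^2+\frac{\omega^2\eta^2}4 ,
\end{align*}
where $s$ runs over the eigenvalues of $W_{k+1}$ on the range of $P_{k+1}$. After $\lceil4(n+1)/(\eta^2\omega)\rceil$ steps we have $t_k\ge\omega$. From then on, $1/t_k-1/t_{k+1}\ge\epsilon/n$. This can hold for at most $n/(\epsilon\omega)$ further steps, a contradiction.
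\end{proof}

\begin{theorem}\label{thm:collapse}
Let $\sqrt\lambda>\epsilon$, $n\ge2$ and $\delta>0$. There is a nonempty open set of positive definite pairs $(Z,\X0)$, with $\X0\prec(x_c+\delta)I$ and $Z\succ(z_c-\delta)I$, on which
\[
N_-=N_+=n-1\qquad\text{and}\qquad X^\infty=0 .
\]
\end{theorem}
\begin{proof}
Define $L_0=0$ and $L_{j+1}=L_j+J(\eta(L_j))$. These numbers do not depend on $\omega$. Take $\omega$ small enough that Lemma~\ref{lem:drop} applies to $\eta(L_0),\dots,\eta(L_{n-1})$ and that the pair \eqref{example} satisfies the two bounds involving $\delta$. Applying Lemmas~\ref{lem:overlap} and~\ref{lem:drop} alternately, we find that the rank is at most $n-j$ by step $L_j/\omega$. Hence $\X K=0$ for some $K$.

It follows that $Z-w(\X K)\prec0$. This inequality persists for all nearby pairs, and it gives $X^\infty=0$ by \eqref{bounds} with $\rho=0$. Now replace $Z$ by $Z+tI$ for a small $t>0$. Exactly $n-1$ eigenvalues then exceed $z_c$, and the last is below $z_c$. Since $\X0\succ x_cI$, every $\tau(x_j)$ equals $z_c$. Thus $N(\sigma)=n-1$ for all $\sigma$, at this pair and at all nearby ones.
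\end{proof}

\subsection{Failure When Every Commuting Arrangement Is Exact}
In the construction above, the eigenvalues of $Z$ are close to $z_c<z_*$, so the collapse happens to give the solution of \eqref{P}. To lose an eigenvalue that belongs to the solution, we need a bound on $z_*$. With $\lambda=1$, put $\rho=r_1(z_*)$ and $s=\rho+\epsilon\in(\epsilon,1)$. Then $z_*+\epsilon=s+1/s$ and $r_2(z_*)+\epsilon=1/s$.

\begin{lemma}\label{lem:zstar}
We have $\rho^2>\epsilon(1-s)^2$.
\end{lemma}
\begin{proof}
Since $\rho^2-\epsilon(1-s)^2=(1-\epsilon)(s^2-\epsilon)$, we must show that $1/s<b:=\epsilon^{-1/2}$. For $z=b+1/b-\epsilon$ we have $r_2(z)=b-\epsilon$. The scalar objective at $0$ exceeds its value at $r_2(z)$ by
\[
\Delta(b)=\tfrac12(b-b^{-2})^2+1-b^{-3}-3\log b .
\]
Here $\Delta(1)=0$, and $\Delta'(b)=b^{-5}(b^3-1)(b-1)^2(b+2)>0$ for $b>1$. So $0$ is not a minimizer, and (F1) gives $z>z_*$. Hence $b>1/s$.
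\end{proof}

\begin{theorem}\label{thm:failure}
Let $\sqrt\lambda>\epsilon$ and $n=2$. There is a nonempty open set of positive definite pairs $(Z,\X0)$, with $z_1>z_*$, $z_2<z_c$ and $\X0\succ r_1(z_*)I$, on which $X^\infty=0$. On this set, both commuting arrangements converge to the solution of \eqref{P}, which has rank one.
\end{theorem}
\begin{proof}
The last sentence follows from (F1) and (F2). We construct a pair with $Z\prec h_\rho(\X K)$ for some $K$. This is an open condition, and it forces $X^\infty=0$ by \eqref{bounds}.

\emph{Choice of the data.} For $K\ge2$, the intermediate value theorem gives $\varphi\in(0,\pi/(K+1))$ such that the numbers $S_k=\sin k\varphi$ satisfy $S_{K+1}=\epsilon S_K$. Put $a=2\cos\varphi$ and $y_k=S_{k+1}/S_k$. Then $y_1=a$, $y_K=\epsilon$, and $y_{k+1}=a-1/y_k<y_k$ for $1\le k<K$. Let $E=s+1/s-a>0$. As $K\to\infty$, we have $a\to2$ and $sE\to(1-s)^2$. By Lemma~\ref{lem:zstar}, we can fix $K$ so that
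\begin{equation}\label{choice}
a>s+\epsilon\qquad\text{and}\qquad\rho^2>\epsilon sE .
\end{equation}
Take $Z=\Diag(z_*,z_*-E)$, so that $Z+\epsilon I=\Diag(s+1/s,a)$ and $0<z_2<z_c$.

\emph{The first $K$ steps.} For the moment, run \eqref{weights} from the singular weight $W_0=s^{-1}uu^\top$, where $u=(\cos t,\sin t)^\top$. For $t=0$ we get $Y_k=\Diag(s,y_k)$ for $1\le k\le K$. So for small $t$, we have $W_k=Y_k^{-1}$ for $1\le k<K$. Define
\[
u_k=(s^k\cos t,\ c_k\sin t)^\top,\qquad c_k=(S_{k+1}-S_k/s)/S_1 .
\]
These vectors satisfy $W_0u_0=u_{-1}$ and $u_{k+1}=(Z+\epsilon I)u_k-u_{k-1}$. By induction, $Y_ku_{k-1}=u_k$ for $1\le k\le K$. Since $S_{K-1}=(a-\epsilon)S_K$, we have
\[
c_K-sc_{K-1}=-E\,\frac{S_K}{S_1},\qquad c_{K-1}=-\frac{a-\epsilon-s}{s}\,\frac{S_K}{S_1}.
\]
Let $e_2=(0,1)^\top$. For small $t\ne0$, a multiple $\xi$ of $u_{K-1}$ therefore satisfies
\begin{equation}\label{xi}
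(Y_K-sI)\xi=e_2,\qquad e_2^\top\xi=g:=\frac{a-\epsilon-s}{sE}>0 .
\end{equation}

As $t\to0$, the matrix $Y_K-sI$ has eigenvalues $\mu\to0$ and $\mu'\to-\rho$, with unit eigenvectors $v$ and $v'$, and $p:=(v^\top e_2)^2\to0$. If $\mu=0$, then \eqref{xi} would give $v^\top e_2=0$ and $\mu'g=1$, which is impossible. Hence $g=p/\mu+(1-p)/\mu'$. It follows that $p/\mu\to g+1/\rho>0$, and in particular $\mu>0$.

\emph{The inequality at step $K$.} The eigenvalues of $\X K$ are $\rho+\mu$ and $(\rho+\mu')_+$. Thus
\[
H:=h_\rho(\X K)-Z=\beta vv^\top+\beta'v'v'^\top+Ee_2e_2^\top,
\]
where, by \eqref{hrho},
\[
\frac\beta\mu\to h'(\rho)=1-s^{-2},\qquad \beta'\to\beta_0:=h_\rho(0)-z_*=\frac{\rho(1-s)}{s\epsilon}.
\]
So $\tr H\to\beta_0+E>0$. Moreover, $\det H=\beta\beta'+E\big(p\beta'+(1-p)\beta\big)$. Using $Eg=s^{-2}-(E+\epsilon)/s$, we find
\[
\frac{\det H}{\mu}\to(1-s^{-2})(\beta_0+E)+E\beta_0\Big(g+\frac1\rho\Big)
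=\frac{1-s}{s^2}\Big(\frac{\rho^2}{\epsilon}-sE\Big).
\]
This is positive by \eqref{choice}. Hence $H\succ0$ for small $t\ne0$.

Finally, $H$ depends continuously on $(Z,W_0)$. We may therefore increase $z_1$ slightly and replace $W_0$ by a nearby matrix with $0\prec W_0\prec s^{-1}I$. The initial guess $\X0=W_0^{-1}-\epsilon I\succ\rho I$ has the required properties.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
The eigenvectors of the initial guess affect the log-det heuristic for \eqref{P} in a one-sided way. They never produce more rank than a commuting arrangement does. If $\X0\preceq(\sqrt\lambda-\epsilon)I$ or $Z\succeq(2\sqrt\lambda-\epsilon)I$, they do not produce less either, and generic accuracy is decided by the counts \eqref{Nplus} and \eqref{Nminus}. Outside this region, the scalar theory can be misleading on open sets of inputs. For a warm start, capping the eigenvalues at $\sqrt\lambda-\epsilon$ leaves every $\tau(x_j)$ unchanged and rules out any rank below $N_-$.

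We have not determined the least element of $\mathcal R(Z,x)$ for all spectra outside this region. Our analysis also does not cover the two-sided reweighting of rectangular matrices in \cite{FHB,MS}, whose steps are not of the form \eqref{iter}.

\begin{thebibliography}{99}

\bibitem{AMT} W.~N. Anderson, Jr., T.~D. Morley, and G.~E. Trapp, \emph{Positive solutions to $X=A-BX^{-1}B^*$}, Linear Algebra Appl., 134 (1990), pp.~53--62.

\bibitem{ABS} H.~Attouch, J.~Bolte, and B.~F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods}, Math. Program., 137 (2013), pp.~91--129.

\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}, Springer, New York, 1997.

\bibitem{BDLS} J.~Bolte, A.~Daniilidis, A.~Lewis, and M.~Shiota, \emph{Clarke subgradients of stratifiable functions}, SIAM J. Optim., 18 (2007), pp.~556--572.

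\bibitem{CWB} E.~J. Cand\`es, M.~B. Wakin, and S.~P. Boyd, \emph{Enhancing sparsity by reweighted $\ell_1$ minimization}, J. Fourier Anal. Appl., 14 (2008), pp.~877--905.

\bibitem{Dong} W.~Dong, G.~Shi, X.~Li, Y.~Ma, and F.~Huang, \emph{Compressive sensing via nonlocal low-rank regularization}, IEEE Trans. Image Process., 23 (2014), pp.~3618--3632.

\bibitem{FHB} M.~Fazel, H.~Hindi, and S.~P. Boyd, \emph{Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices}, in Proc. American Control Conference, 2003, pp.~2156--2162.

\bibitem{LSJR} J.~D. Lee, M.~Simchowitz, M.~I. Jordan, and B.~Recht, \emph{Gradient descent only converges to minimizers}, in Proc. Conference on Learning Theory, 2016, pp.~1246--1257.

\bibitem{LLL} R.~Lin, S.~Li, and Y.~Liu, \emph{On choosing initial values of iteratively reweighted $\ell_1$ algorithms for the piece-wise exponential penalty}, arXiv preprint, 2023.

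\bibitem{MA} D.~Malioutov and A.~Aravkin, \emph{Iterative log thresholding}, in Proc. IEEE ICASSP, 2014; arXiv:1312.1522.

\bibitem{MS} D.~Malioutov and N.~Slavov, \emph{Convex total least squares}, in Proc. International Conference on Machine Learning, 2014; arXiv:1406.0189.

\bibitem{PST} A.~Prater-Bennette, L.~Shen, and E.~E. Tripp, \emph{The proximity operator of the log-sum penalty}, J. Sci. Comput., 93 (2022); arXiv:2103.02681. Statement numbers refer to the preprint.

\bibitem{Shub} M.~Shub, \emph{Global Stability of Dynamical Systems}, Springer, New York, 1987.

\bibitem{WWY} H.~Wang, Y.~Wang, and X.~Yang, \emph{Efficient low-rank identification via accelerated iteratively reweighted nuclear norm minimization}, arXiv:2406.15713, 2024.

\end{thebibliography}

\end{document}
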